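# Sparse expanders are optimal graphs for quantum spatial best-arm identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum spatial best-arm identification (QSBAI) searches for the best arm of a graph bandit with a Szegedy walk. It has been analyzed on complete and complete bipartite graphs, where the spatial constraint lowers its success probability. We ask whether a spatial constraint can help, and which graph helps most. Let one of $n$ arms win with a fixed probability and the others with probabilities between $q$ and $2q$. For $1/n\ll q\ll1/\log n$, the complete graph needs order $n\sqrt q$ walk steps per recommendation of the best arm. We prove that the same walk on a bounded-degree non-bipartite expander needs order $\sqrt n+nq$, and that no graph does better. We also prove that no bipartite graph improves on the complete graph. On expanders we determine the recommendation probability asymptotically, uniformly in time. Deleting edges thus raises the background that the walk tolerates from $1/n$ to $1/\sqrt n$.

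## I. Introduction

In a *multi-armed bandit* problem [1], an agent repeatedly selects an arm and receives a random reward. *Best-arm identification* asks for the arm with the largest winning probability [2]. In a *graph bandit* [3], the arms are the vertices of a graph and consecutive selections must be adjacent.

Casalé et al. [4] treated best-arm identification by amplitude amplification. Yamagami et al. [5] extended their algorithm to graph bandits by means of Szegedy's walk [6], and called the result QSBAI. They solved it on the complete graph with loops, where it reduces to the algorithm of Ref. [4]. They also solved it on complete bipartite graphs, where the recommendation probability is halved. Arbitrary graphs and random graphs were left open.

These examples suggest that the graph can only be an obstacle. We ask whether it can instead be useful. Amplitude amplification amplifies all winning events together, so many poor arms drown out one good arm. If each poor arm wins with probability about $q\ge1/n$, the best arm is recommended with probability $O(1/(nq))$, however long the algorithm runs. We show that a sparse graph suppresses this background, with no change to the algorithm.

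Let $\mathcal C$ be the expected number of walk steps per recommendation of the best arm, as defined in Sec. III. For $1/n\ll q\ll1/\log n$ we obtain the following.

| Graph | Cost $\mathcal C$ |
|---|---|
| Complete graph with loops (from Refs. [4, 5]) | $\asymp n\sqrt q$ |
| Any connected bipartite graph | $\gtrsim n\sqrt q$ |
| Non-bipartite $d$-regular expander, $dq\log n\ll1$ | $\asymp\sqrt n+nq\sqrt d$ |
| Any connected graph | $\gtrsim\sqrt n+nq$ |

At $q=n^{-1/2}$, a bounded-degree expander costs $n^{1/2}$ steps and the complete graph costs $n^{3/4}$.

The mechanism is known as a defect of quantum walk search. Nahimovs and Rivosh [7] found that adjacent marked vertices can create stationary states that stop the search. Prūsis, Vihrovs and Wong [8] characterized these states and showed that they always exist on a non-bipartite marked component. Glos et al. [9] used them to bound success probabilities from above. In QSBAI, the winning states of the poor arms form such a component. We show that it freezes a constant part of the initial state, and that the best arm then drives a search within that part.

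Our analysis on expanders follows the reduction to two eigenvectors of Ambainis, Kempe and Rivosh [10] and the electrical viewpoint of Belovs [11]. The lower bound adapts spectral averaging from the theory of random operators [12]. Li [13] recently derived lower bounds for local search algorithms from effective resistance. That work concerns noiseless marks, whereas our term $nq$ comes from the background.

Tulsi [14] studied systematic phase errors in spatial search, and Rosmanis [15] found a complexity of the same form $\sqrt n+nq$, up to logarithms, for a depolarizing oracle of rate $q$. The evolution here is unitary, and the background does not obstruct all algorithms. With unrestricted access and extra workspace, the best of our arms can be found with about $\sqrt n$ queries [16, 17]. Our results concern the unmodified walk of Ref. [5].

Section II describes the walk, and Sec. III defines the cost. Section IV treats expanders, Sec. V treats arbitrary graphs, and Sec. VI identifies the optimal graphs. Sections VII and VIII contain discussion and conclusions. The proofs are in the appendices.

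## II. The quantum walk

### A. Definition

Let $G=(V,A)$ be a connected symmetric digraph on $n\ge2$ vertices, possibly with loops. Put $\pi_v=\deg(v)/|A|$. Arm $v$ wins with probability $q_v\in(0,1)$, and $p_v=1-q_v$.

Choose an arc $(u,v)$ uniformly. Given the arc, let $\alpha,\beta\in\{0,1\}$ be independent with means $q_u,q_v$. They are the rewards at the origin and the terminus. A state is a function $g(u,\alpha;v,\beta)$ with norm $\|g\|^2=\mathbb E|g|^2$.

This is the state space of Ref. [5] after each amplitude is divided by its initial value. For a general set of environment states, the functions that depend on those states only through the rewards form an invariant subspace containing the initial state. Nothing is therefore lost by keeping only $\alpha$ and $\beta$.

Let $S$ exchange $(u,\alpha)$ and $(v,\beta)$, let $E$ be conditional expectation given $(v,\beta)$, and let $R$ be multiplication by $(-1)^\beta$. The initial state is the constant function $1$. The evolution operator and the recommendation probability of arm $w$ are

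$$U=S(2E-I)R,\qquad P_t(w)=\|1_wU^t1\|^2,\tag{1}$$

where $1_w$ is the indicator of $v=w$.

### B. Two reflections

The operator $\Pi=(1-\beta)(I-E)+\beta E$ is an orthogonal projection, and $U=S(I-2\Pi)$. In particular $SUS=U^{-1}$. Hence

$$L=\tfrac14(U-I)^*(U-I)$$

commutes with both $U$ and $S$.

Let $\mathcal H_\pm$ be the eigenspaces of $S$ for $\pm1$. If $\Psi=g+f$ with $g\in\mathcal H_+$ and $f\in\mathcal H_-$, then $S(U-I)\Psi=2(I-\Pi)f-2\Pi g$. Therefore

$$\langle\Psi,L\Psi\rangle=\|\Pi g\|^2+\|(I-\Pi)f\|^2.\tag{2}$$

For the best arm $w$, put $\pi_*=\pi_wq_w$ and $\psi=\pi_*^{-1/2}\beta1_w$. This is a unit vector in the range of $\Pi$. For $f\in\mathcal H_-$, write $Y_v=Ef(v,1)$. Then $\langle\psi,f\rangle=\sqrt{\pi_*}\,Y_w$, and

$$\begin{aligned}\|\beta(f-Y_v)\|=\|\alpha(f+Y_u)\|&\le\|(I-\Pi)f\|,\\ \|\alpha\beta(Y_u+Y_v)\|&\le2\|(I-\Pi)f\|.\end{aligned}\tag{3}$$

## III. Problem setting

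Fix $q^*\in(0,1)$ and put $p^*=1-q^*$. For $0<q\le q^*/4$, let $\mathcal I(q)$ be the set of instances in which one arm $w$ has $q_w=q^*$ and all other arms have $q_v\in[q,2q]$. The numerical examples of Ref. [5] are of this type, with $q^*=0.9$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $q^*$ and, for expanders, on the gap $\gamma$ defined below.

The agent runs the walk for a possibly random number $\tau$ of steps and measures. We charge one step for a restart. The law of $\tau$ may depend on $G$, $q$ and $q^*$, but not on the instance. The optimal expected number of steps per recommendation of the best arm is

$$\mathcal C(G,q)=\inf_\tau\ \sup_{\mathcal I(q)}\ \frac{\mathbb E(\tau+1)}{\mathbb E P_\tau(w)}.\tag{4}$$

The complete graph with loops is the benchmark. Put $\bar q=\sum_vq_v/n=\sin^2\vartheta$ and $s=\lfloor t/2\rfloor$. The calculation in Appendix A of Ref. [5] gives

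$$P_t(w)=\frac{q^*\sin^2((2s+1)\vartheta)}{n\bar q}+\frac{p^*\cos^2((2s+1)\vartheta)}{n(1-\bar q)}.$$

For $q\ge1/n$ we have $\bar q\asymp q$, so $P_t(w)\lesssim n^{-1}\min\{(t+1)^2,1/q\}$. A suitable $t$ with $t+1\asymp q^{-1/2}$ attains this order. Thus $\mathcal C\asymp n\sqrt q$.

## IV. QSBAI on expanders

A *$\gamma$-expander* is a connected simple $d$-regular graph whose normalized adjacency matrix has all eigenvalues, other than $1$, in $[-1+\gamma,1-\gamma]$. Such a graph is not bipartite. Let $N$ be the set of neighbors of $w$.

Two electrical networks govern the walk. The first describes the winning states. Define a signless Laplacian $Q$ and a vector $b$ by

$$y^TQy=\sum_{\{u,v\}}q_uq_v(y_u+y_v)^2,\qquad b_v=q_v\sum_{u\sim v}p_u,$$

where the first sum is over edges. Put

$$\rho=\frac{2d(q^*)^2}{n}(Q^{-1})_{ww},\qquad \kappa=1+\frac2{nd}\max_{y_w=0}\,(2b^Ty-y^TQy).\tag{5}$$

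The second network describes the losing states. Let $\Delta$ be the ordinary Laplacian with conductance $p^*$ on the edges at $w$ and conductance $1$ elsewhere. Solve $\Delta\phi=q^*(1_N-d/n)$, and put

$$r=\frac{\phi^T\Delta\phi}{dq^*},\qquad r_w=\frac{p^*}{dq^*}\sum_{u\in N}(\phi_u-\phi_w)^2.\tag{6}$$

Our error parameter is

$$\varepsilon=\sqrt{dq\log n}+\frac1{\sqrt{nq}}.$$

**Theorem 1.** *There is $\varepsilon_0=\varepsilon_0(q^*,\gamma)>0$ with the following property. Let $G$ be a $\gamma$-expander, and suppose $\varepsilon\le\varepsilon_0$. For every instance in $\mathcal I(q)$ there is a frequency $\omega>0$ such that, for all $t\ge0$,*

$$P_t(w)=\frac{1+r_w}{2(1+r)}\cdot\frac{\rho}{\kappa(\kappa+\rho)}\,\sin^2(\omega t)+O(\varepsilon).\tag{7}$$

*The frequency satisfies*

$$\omega^2=(1+O(\varepsilon))\,\frac{2q^*}{n(1+r)}\Big(\frac1\kappa+\frac1\rho\Big).\tag{8}$$

*Moreover, $\kappa\asymp1$, $\rho\asymp1/(ndq^2)$ and $0\le r_w\le r\lesssim1/d$.*

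The proof is in Appendix A. The height of the oscillation is of order $1/(1+ndq^2)$, against $1/(nq)$ on the complete graph. On an expander the background acts through pairs of adjacent wins, which accounts for the square.

The constants become explicit on locally tree-like graphs.

**Corollary 1.** *Fix $d\ge3$. Consider $\gamma$-expanders with $n\to\infty$ in which, for every fixed $k$, the ball of radius $k$ around $w$ is eventually a tree. Let $q_v=q$ for all $v\ne w$, with $nq\to\infty$ and $q\log n\to0$. Put*

$$h=\frac{d-2}{d-2+q^*},\qquad\lambda=\frac{(d-2)nq^2}{(q^*)^2}.$$

*Then, uniformly in $t$,*

$$P_t(w)=\frac{h}{4(1+\lambda)}\sin^2(\omega t)+o(1),\qquad\omega^2\sim\frac{hq^*(1+\lambda)}n.$$

The proof is in Appendix B. A random $d$-regular graph is a $\gamma$-expander with probability tending to one, for some fixed $\gamma>0$ [18]. It is also locally tree-like around a typical vertex, so the corollary applies to it.

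For example, take $d=3$, $q^*=0.9$ and $q=n^{-2/3}$. The best arm is then recommended with probability tending to $5/38\approx0.13$ after $O(\sqrt n)$ steps. On the complete graph this probability is $O(n^{-1/3})$ at every time.

## V. Limits on arbitrary graphs

We now drop all assumptions on degrees and expansion. Write $q_v=\sin^2\theta_v$, and let $\Lambda$ be the interval of $\theta\in[0,\pi/2]$ with $q\le\sin^2\theta\le2q$. Its length satisfies $|\Lambda|\asymp\sqrt q$.

**Theorem 2.** *Let $G$ be connected, $w\in V$, $q_w=q^*$ and $0<q\le q^*/4$.*

*(a) Give all other arms a common angle, uniform in $\Lambda$. For every $t\ge0$, the average of $P_t(w)$ satisfies*

$$\overline{P_t(w)}\lesssim\pi_w(t+1)\min\{t+1,1/q\}.\tag{9}$$

*Consequently $\mathcal C(G,q)\gtrsim\sqrt n+nq$.*

*(b) Let $G$ be bipartite. Give the other arms on each side a common angle, with the two angles independent and uniform in $\Lambda$. Then*

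$$\overline{P_t(w)}\lesssim\pi_w(t+1)/\sqrt q.\tag{10}$$

*Consequently $\mathcal C(G,q)\gtrsim n\sqrt q$.*

The proof is in Appendix C. Part (a) says that the quadratic growth of the success probability ends by time $1/q$ on every graph. Part (b) says that odd cycles are necessary for any gain over the complete graph. This explains why the bipartite example of Ref. [5] shows no gain.

## VI. Optimal graphs

The lower bound of Theorem 2(a) is attained.

**Theorem 3.** *If $G$ is a $\gamma$-expander and $\varepsilon\le\varepsilon_0$, then*

$$\mathcal C(G,q)\asymp\sqrt n+nq\sqrt d.$$

*In particular, there are $C,c>0$, depending only on $q^*$, such that for large $n$ and $C/n\le q\le c/\log n$,*

$$\min_G\mathcal C(G,q)\asymp\sqrt n+nq.$$

*The minimum is over all connected graphs on $n$ vertices, and bounded-degree expanders attain its order.*

The proof is in Appendix D. As the degree grows from a constant towards $1/q$, the cost moves from the optimal value towards that of the complete graph.

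## VII. Discussion

Reference [5] points out that the best run length depends on the unknown winning probabilities. On an expander this dependence is weak. The run length in Theorem 3 uses the background only through $q$. When $ndq^2\le1$, it can be chosen without knowing $q$, because then $\omega\asymp n^{-1/2}$.

Our results have three limitations. First, $q^*$ is fixed, and we have not tracked the dependence on it. Second, the positive results require a spectral gap, so they do not cover lattices. Third, Theorem 2 averages over the background. It does not exclude a graph that performs well at specially tuned winning probabilities.

## VIII. Conclusions

A spatial constraint can improve QSBAI by a polynomial factor. On a non-bipartite expander of bounded degree, a background of strength $q$ costs as much as a background of strength $q^2$ on the complete graph. No other graph improves on this by more than a constant factor, and bipartite graphs give no gain at all.

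## Appendix A: Proof of Theorem 1

We take $\varepsilon_0$ small, so that $1/n\le q\le1/d$. Put

$$\Omega=\sqrt{1/n+dq^2}\lesssim\varepsilon\sqrt q.$$

All vectors in this appendix are real, and $O(\cdot)$ for a vector refers to its norm. We use the Poincaré inequality

$$\gamma d\sum_v(y_v-\bar y)^2\le\sum_{\{u,v\}}(y_u-y_v)^2.$$

### 1. The network of winning states

Let $Q_0$ be $Q$ with $q_w$ replaced by $q$. Then $Q\succeq Q_0\succeq\gamma dq^2I$.

We have $(Q^{-1})_{ww}=\max_{y\neq0} y_w^2/y^TQy$. The vector $X=\delta_w-1_N$ satisfies $X^TQX\lesssim d^2q^2$, since the edges at $w$ contribute nothing. Conversely, for every $y$,

$$y_w^2\le\frac2d\sum_{u\in N}\big[(y_u+y_w)^2+y_u^2\big]\lesssim\Big(\frac1{dq}+\frac1{d^2q^2}\Big)y^TQy.$$

Thus $(Q^{-1})_{ww}\asymp(dq)^{-2}$, and $\rho\asymp1/(ndq^2)$.

Let $b'$ be $b$ with its $w$ entry set to zero. Its entries are at most $2dq$, so

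$$0\le\kappa-1\le\frac2{nd}\,b'^TQ_0^{-1}b'\le\frac8\gamma.$$

Let $x$ be the maximizer in (5). Then $x_w=0$, $(Qx)_v=b_v$ for $v\ne w$, and $\kappa=1+\frac2{nd}x^TQx$. We claim that

$$|(Qx)_w|\lesssim d^2q\log n.\tag{A1}$$

Write $Q_0=D(I+T)$, where $D$ is diagonal with entries $\asymp dq^2$ and $T$ is a reversible transition matrix. The conductances lie in $[q^2,4q^2]$. Comparing the forms $\sum(y_u\pm y_v)^2$ shows that the nontrivial eigenvalues of $T$ have modulus at most $1-\gamma/4$.

On functions of stationary mean zero, $T^k$ therefore has $\ell^\infty$ operator norm $\lesssim\min\{1,\sqrt n(1-\gamma/4)^k\}$. Summing the Neumann series gives $\|(I+T)^{-1}\|_{\infty\to\infty}\lesssim\log n$. Hence $y=Q_0^{-1}b'$ satisfies $\|y\|_\infty\lesssim q^{-1}\log n$.

Let $\tilde y$ be the restriction of $y$ to $N\cup\{w\}$. Since $(Q-Q_0)(y-\tilde y)=0$, we have

$$Q^{-1}b'=y-\tilde y+Q^{-1}Q_0\tilde y.$$

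By Cauchy–Schwarz and $Q^{-1}\preceq Q_0^{-1}$,

$$(Q^{-1}b')_w^2\le(Q^{-1})_{ww}\,\tilde y^TQ_0\tilde y\lesssim\|y\|_\infty^2.$$

Finally, $x_w=0$ gives $(Qx)_w=-(Q^{-1}b')_w/(Q^{-1})_{ww}$. This proves (A1).

### 2. Symmetric states

Put $\Pi_0=\Pi-|\psi\rangle\langle\psi|$. Let $L_0$ be the operator on $\mathcal H_+$ with quadratic form $\|\Pi_0g\|^2$. Let $\mathcal M\subset\mathcal H_+$ consist of the functions that are constant on $\{\alpha\beta=0\}$. Since $G$ is connected,

$$\ker L_0=\{g\in\mathcal M:\ Eg(v,1)=0\text{ for all }v\ne w\}.$$

For $y\in\mathbb R^V$, put $\hat y=\alpha\beta(y_u+y_v)\in\mathcal M$. Direct calculation gives

$$\langle\hat y,\hat z\rangle=\frac2{nd}\,y^TQz,\qquad dq_vE\hat y(v,1)=(Qy)_v.\tag{A2}$$

**Lemma A1.** *The nonzero eigenvalues of $L_0$ are at least some $\delta\asymp q$ with $\delta<1$. Moreover, every $g\in\mathcal H_+$ satisfies*

$$\|1_wg\|^2\lesssim d\|\Pi_0g\|^2+dq\|g\|^2.$$

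*Proof.* Put $y_v=Eg(v,0)$. Then $\|(1-\beta)(g-y_v)\|\le\|\Pi_0g\|$. By symmetry,

$$\|(1-\alpha)(1-\beta)(y_u-y_v)\|\le2\|\Pi_0g\|.$$

All $p_v$ are at least $p^*$, so the Poincaré inequality gives a constant $c$ with $\|y_v-c\|\lesssim\|\Pi_0g\|$. Hence $g'=c(1-\alpha\beta)+\alpha\beta g\in\mathcal M$ satisfies $\|g-g'\|\lesssim\|\Pi_0g\|$. It thus suffices to prove, for $g\in\mathcal M$, both the stated inequality and the bound $\operatorname{dist}(g,\ker L_0)^2\lesssim\|\Pi_0g\|^2/q$.

For such $g$, put $\ell_v=dq_vEg(v,1)$ for $v\ne w$ and $\ell_w=0$. Let $z=Q^{-1}\ell$. By (A2), $g-\hat z\in\ker L_0$, and

$$\|\hat z\|^2=\frac2{nd}\,\ell^TQ^{-1}\ell\lesssim\frac1n\sum_{v\ne w}Eg(v,1)^2\lesssim\frac{\|\Pi_0g\|^2}q.$$

This proves the gap.

Let $g_{uv}$ be the values of $g$ on $\{\alpha\beta=1\}$, and let $c$ be its value elsewhere, so $|c|\lesssim\|g\|$. For $v\in N$,

$$q^*g_{wv}=d\,Eg(v,1)-c\sum_{u\sim v}p_u-\sum_{u\sim v,\,u\ne w}q_ug_{uv}.$$

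By Cauchy–Schwarz,

$$g_{wv}^2\lesssim d^2Eg(v,1)^2+d^2c^2+dq\sum_{u\sim v}q_ug_{uv}^2.$$

Multiplying by $q_v/(nd)$ and summing over $v\in N$ gives $\|1_w\alpha\beta g\|^2\lesssim d\|\Pi_0g\|^2+dq\|g\|^2$. The remaining arcs into $w$ contribute at most $c^2/n\lesssim q\|g\|^2$. ∎

Next we describe $\ker L_0$. Put

$$g_0=1-\alpha\beta-\hat x,\qquad g_1=\hat z\ \text{ with }\ z=dq^*Q^{-1}\delta_w,$$

and let $\mathcal Z=\{g\in\mathcal H_+:g=\alpha\beta g,\ Eg=0\}$. By (A2), $g_0$ and $g_1$ lie in $\ker L_0$, and $Eg_1(w,1)=1$. Thus $\ker L_0$ is spanned by $\mathcal Z$, $g_0$ and $g_1$.

The space $\mathcal Z$ is orthogonal to $1$, to $\psi$, to $1-\alpha\beta$ and to every $\hat y$. Also $g_0\perp g_1$, because $x_w=0$. Using (A1), (A2), $\mathbb E\alpha\beta\lesssim q^2$ and $|\mathbb E\hat x|\le(\mathbb E\alpha\beta)^{1/2}\|\hat x\|$, we obtain

$$\begin{aligned}\|g_0\|^2&=\kappa+O(q),&\langle1,g_0\rangle&=1+O(q),&\langle\psi,g_0\rangle&=\sqrt{\pi_*}\,(1+O(\varepsilon)),\\ \|g_1\|^2&=\rho,&\langle1,g_1\rangle&=\pi_*,&\langle\psi,g_1\rangle&=\sqrt{\pi_*}.\end{aligned}$$

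Let $\chi$ be the normalized projection of $\psi$ onto $\ker L_0$. Since $\pi_*/\rho\asymp dq^2$, these values give

$$\begin{aligned}\langle\psi,\chi\rangle^2&=(1+O(\varepsilon))\,\pi_*(\kappa^{-1}+\rho^{-1})\asymp\Omega^2,\\ \langle\psi,\chi\rangle\langle\chi,1\rangle&=(1+O(\varepsilon))\sqrt{\pi_*}/\kappa.\end{aligned}\tag{A3}$$

Since $S\chi=\chi$ and $\Pi_0\chi=0$, we also have

$$U^{-1}\chi=\chi-2\langle\psi,\chi\rangle\psi.\tag{A4}$$

### 3. The slow rotation

On $\mathcal H_+$, the form of $L$ is $\|\Pi_0g\|^2+\langle\psi,g\rangle^2$. Its kernel there is the orthogonal complement of $\chi$ in $\ker L_0$. By the min-max principle, $L$ has at most one eigenvalue in $(0,\delta)$ on $\mathcal H_+$.

Since $\langle\chi,L\chi\rangle\asymp\Omega^2\lesssim\varepsilon^2\delta$, there is exactly one. Write it as $\sin^2(\omega/2)$, so that $\omega\lesssim\Omega$. Expanding $\chi$ in eigenvectors shows that its unit eigenvector can be chosen with

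$$e=\chi+O(\varepsilon).\tag{A5}$$

The operator $U-U^{-1}$ exchanges $\mathcal H_+$ and $\mathcal H_-$. It is invertible on each eigenspace of $L$ with eigenvalue in $(0,1)$. Hence the spectral subspace of $L$ for $(0,\delta)$ is spanned by $e$ and the unit vector

$$e'=\frac{(U-U^{-1})e}{2\sin\omega}\in\mathcal H_-.$$

On this plane $U$ is a rotation, with $U^te=\cos(\omega t)e+\sin(\omega t)e'$.

### 4. Antisymmetric states

Let $\mathcal D=\ker L\cap\mathcal H_-$. For $f\in\mathcal D$, Eq. (3) gives $Y_u=-Y_v$ on every edge. As $G$ is not bipartite, $Y=0$. Thus $\mathcal D$ consists of the circulations on the arcs with $\alpha=\beta=0$. It follows that $f\in\mathcal H_-$ is orthogonal to $\mathcal D$ exactly when its restriction to these arcs is a gradient.

Let $J$ be the indicator of the event that $\alpha=\beta=0$ or $w\in\{u,v\}$.

**Lemma A2.** *If $f\in\mathcal H_-$ and $f\perp\mathcal D$, then*

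$$\|Jf\|\lesssim|\langle\psi,f\rangle|+\|(I-\Pi)f\|+\sqrt q\,\|f\|.$$

*Proof.* Call the right-hand side $\eta$. By (3), $\|1_w\beta f\|\lesssim\eta$ and $\|1_w\alpha\beta Y_u\|\lesssim\eta$. Also

$$\|1_w\alpha(1-\beta)Y_u\|=\sqrt{p^*/q^*}\,\|1_w\alpha\beta Y_u\|,$$

so (3) gives $\|1_w\alpha(1-\beta)f\|\lesssim\eta$. By antisymmetry, the same bounds hold on the reversed arcs.

It remains to bound $f^0=(1-\alpha)(1-\beta)f$. We have

$$Ef^0=(1-\beta)\big[Ef-E(\alpha1_{u=w}f)-E(\alpha1_{u\ne w}f)\big].$$

The first term has norm at most $\|(I-\Pi)f\|$, and the second was just bounded. By conditional Cauchy–Schwarz, the third has norm at most $\sqrt{2q}\,\|f\|$. Hence $\|Ef^0\|\lesssim\eta$.

Write $f^0=(1-\alpha)(1-\beta)(y_v-y_u)$ with $\sum_vy_v=0$. The Poincaré inequality gives

$$\|f^0\|^2=2\langle y_v,Ef^0\rangle\lesssim\eta\|y_v\|\lesssim\eta\|f^0\|.\qquad∎$$

We now approximate $e'$. With $X=\delta_w-1_N$ as above, define

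$$\sqrt{\pi_*}\,F=\Big(1-\frac\alpha2\Big)\beta X_v-\Big(1-\frac\beta2\Big)\alpha X_u+(1-\alpha)(1-\beta)(\phi_v-\phi_u).$$

Then $F\in\mathcal H_-$, $F\perp\mathcal D$ and $\langle\psi,F\rangle=1$. The Poincaré inequality gives $\phi^T\Delta\phi\lesssim1$, and hence $r\lesssim1/d$.

The arcs into $(w,1)$ contribute $1$ to $\|F\|^2$, and so do their reverses. The arcs with $\alpha=\beta=0$ contribute $2r+O(q)$. On any other arc $|F|\le\pi_*^{-1/2}$, and $F$ vanishes unless the arc has a winning endpoint in $N$. These arcs contribute $O(dq)$. Therefore

$$\begin{gathered}\|F\|^2=2(1+r)+O(dq),\qquad\|1_wF\|^2=1+r_w+O(dq),\\ \|(1-J)F\|^2\lesssim dq.\end{gathered}\tag{A6}$$

On $\{\beta=1\}$ we have $\sqrt{\pi_*}F=X_v-\alpha(X_u+X_v)/2$. Thus

$$\|\beta(I-E)F\|^2\lesssim X^TQX/d\lesssim dq^2.$$

On $\{\beta=0\}$, the equation for $\phi$ gives

$$\begin{aligned}\sqrt{\pi_*}\,EF(v,0)&=\frac1d\sum_{u\sim v}\big[p_u(\phi_v-\phi_u)-q_uX_u\big]\\&=O(1/n)+\frac1d\sum_{u\sim v,\,u\ne w}q_u\big[1_N(u)-(\phi_v-\phi_u)\big].\end{aligned}$$

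By Cauchy–Schwarz, the squares of the last term sum over $v$ to $O(dq^2)$. Hence $\|(1-\beta)EF\|^2\lesssim\Omega^2$.

Altogether $\langle F,LF\rangle\lesssim\Omega^2\lesssim\varepsilon^2\delta$. Since $F\perp\mathcal D$, this implies

$$F=\pm\|F\|e'+O(\varepsilon).\tag{A7}$$

### 5. Conclusion

Suppose that $f\in\mathcal H_-$, $f\perp\mathcal D$, $\|f\|\le1$ and $\langle f,Lf\rangle\lesssim q$. Lemma A2, applied to $f-\langle\psi,f\rangle F$, gives

$$Jf=\langle\psi,f\rangle JF+O(\varepsilon).$$

By (A6), $\langle F,f\rangle=\langle\psi,f\rangle\|F\|^2+O(\varepsilon)$. Combining this with (A7), we obtain

$$\langle\psi,f\rangle=\pm\frac{\langle e',f\rangle}{\|F\|}+O(\varepsilon),\qquad1_wf=\langle\psi,f\rangle1_wF+O(\varepsilon).\tag{A8}$$

Now write $U^t1=g+f$ with $g\in\mathcal H_+$ and $f\in\mathcal H_-$. The quantity in (2) is conserved and equals $\|\Pi1\|^2=\mathbb E\beta\lesssim q$. Lemma A1 therefore gives $1_wg=O(\varepsilon)$.

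The space $\mathcal D$ is fixed by $U$ and orthogonal to $1$, so $f\perp\mathcal D$. Moreover, $\langle e',f\rangle=\sin(\omega t)\langle e,1\rangle$. By (A5) and (A8),

$$P_t(w)=\frac{\|1_wF\|^2}{\|F\|^2}\,\langle\chi,1\rangle^2\sin^2(\omega t)+O(\varepsilon).$$

Equations (A3) and (A6) turn this into (7).

Finally, the inner product of (A4) with $e'$ is

$$\sin\omega\,\langle\chi,e\rangle=2\langle\psi,\chi\rangle\langle\psi,e'\rangle.$$

Taking $f=e'$ in (A8) gives $|\langle\psi,e'\rangle|=\|F\|^{-1}+O(\varepsilon)$. Together with (A3), (A5) and (A6), this proves (8). ∎

## Appendix B: Proof of Corollary 1

Here $\varepsilon\to0$, so it suffices to evaluate the constants in Theorem 1.

We have $Q_0\mathbf1=2dq^2\mathbf1$, where $\mathbf 1$ is the all-ones vector, and $b'=dq\mathbf1+o(q\sqrt n)$ in $\ell^2$. Hence $b'^TQ_0^{-1}b'\sim nd/2$, and $\limsup\kappa\le2$. For the reverse bound, test (5) with the vector equal to $1/(2q)$ outside $N\cup\{w\}$ and zero on it. This gives $\kappa\to2$.

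Fix $k\ge2$. Put $a_j=\sum_{i=j}^{k-1}(d-1)^{-i}$ for $1\le j<k$, and $a_j=0$ for $j\ge k$. Define two vectors by their values at distance $j\ge1$ from $w$, and at $w$:

$$\begin{aligned}\phi'&=q^*a_j,&\phi'_w&=q^*a_1,\\ y&=\frac{(-1)^ja_j}{dq^2},&y_w&=\frac{a_1}{dq^2}+\frac1{dqq^*}.\end{aligned}$$

Suppose the ball of radius $k+1$ is a tree. Then $\Delta\phi'-q^*1_N$ and $Qy-\delta_w$ are supported at distance $k$, and both have $\ell^2$ norm $O((d-1)^{-k/2})$.

Apply the Poincaré inequality to $\phi-\phi'$, and $Q\succeq\gamma dq^2I$ to $Q^{-1}\delta_w-y$. Letting $n\to\infty$ and then $k\to\infty$ gives

$$r\to\frac{q^*}{d-2},\qquad r_w\to0,\qquad q^2(Q^{-1})_{ww}\to\frac1{d(d-2)}.$$

Thus $1/(1+r)\to h$ and $\rho\sim2/\lambda$. Substitution in (7) and (8) completes the proof. ∎

## Appendix C: Proof of Theorem 2

We split the initial state into four approximate eigenvectors. Two are controlled by an electrical estimate, and two by averaging.

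### 1. The spectral measure near 1

**Lemma C1.** *Let $G$ be connected. Let $q_v=a$ for all $v\ne w$, let $q_w=a^*\ne a$, and put $m=\min\{a,a^*\}$. Then*

$$\Big\|\sum_{s=0}^{t-1}U^{-s}\psi\Big\|^2\lesssim\frac tm,$$

*with a constant depending only on lower bounds for $a^*$ and $|a^*-a|$.*

*Proof.* Let $\nu$ be the spectral measure of $\psi$ for $U$. The left-hand side is at most $\int\min\{t,2/|z-1|\}^2\,d\nu(z)$. By dyadic summation, it suffices to show

$$\nu\{|z-1|\le2\eta\}\lesssim\eta/m\qquad(0<\eta\le m).\tag{C1}$$

Assume the measure in (C1) is nonzero. Let $g+f$ be the normalized projection of $\psi$ onto this spectral subspace, with $g\in\mathcal H_+$ and $f\in\mathcal H_-$. It is real. By (2), both $\|\Pi g\|$ and $\|(I-\Pi)f\|$ are at most $\eta$.

The square root of the measure in (C1) equals $\langle\psi,g+f\rangle$, which is at most $\eta+\sqrt{\pi_*}|Y_w|$. So it suffices to prove $\pi_wY_w^2\lesssim\eta/m$. From $\|\beta Y_v\|\le1$ and (3),

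$$\|Y_v\|\le m^{-1/2},\qquad\pi_wY_w^2\le1/a^*,\qquad\|Y_u+Y_v\|\le2\eta/m.$$

Test $f$ against $(1-\beta)|Y_v|$. Since $\|(1-\beta)Ef\|\le\eta$, the inner product has modulus at most $\eta/\sqrt m$. By antisymmetry, the part with $\alpha=0$ equals

$$\tfrac12\,\mathbb E\big[(1-\alpha)(1-\beta)(|Y_v|-|Y_u|)f\big],$$

which has modulus at most $\eta/m$. In the part with $\alpha=1$, Eq. (3) lets us replace $f$ by $-Y_u$ with error at most $\eta/\sqrt m$. Therefore

$$\big|\mathbb E[q_up_vY_u|Y_v|]\big|\le3\eta/m.\tag{C2}$$

Pair each arc with its reverse, and put $D_{uv}=Y_u|Y_v|+Y_v|Y_u|$. This vanishes if $Y_u$ and $Y_v$ have opposite signs, and in all cases $|D_{uv}|\le(Y_u+Y_v)^2/2$.

An edge with $q_u=q_v$ contributes $q_up_uD_{uv}/|A|$ to the expectation in (C2), or half of this for a loop. An edge $\{w,v\}$ with $v\ne w$ contributes

$$\frac{(a^*-a)Y_w|Y_v|+a(1-a^*)D_{wv}}{|A|}.$$

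Each coefficient of $D_{uv}$ is at most $q_uq_v/m$. By (3), all the $D$ terms together are $O(\eta^2/m)$. Hence

$$\frac{|Y_w|}{|A|}\sum_{v\sim w,\,v\ne w}|Y_v|\lesssim\frac\eta m.$$

At least half of the arcs leaving $w$ are not loops, and $|Y_v|\ge|Y_w|-|Y_v+Y_w|$. By Cauchy–Schwarz,

$$\pi_wY_w^2\lesssim\frac\eta m+\sqrt{\pi_w}\,|Y_w|\,\|Y_u+Y_v\|\lesssim\frac\eta m.\qquad∎$$

### 2. Averaging over the background

Put

$$\zeta=\frac{\beta-q_v}{\sqrt{p_vq_v}},\qquad\zeta'=\frac{\alpha-q_u}{\sqrt{p_uq_u}}.$$

The normalized arc indicators, multiplied by $1$, $\zeta'$, $\zeta$ and $\zeta'\zeta$, form an orthonormal basis. In this basis $S$, $E$, $1_w$ and the initial state do not depend on the angles. The oracle acts by

$$R(1\pm i\zeta)=e^{\mp2i\theta_v}(1\mp i\zeta).\tag{C3}$$

We use this matrix formula to define the unitary $U$ for all real angles.

For signs $\epsilon_v=\pm1$, put $\Xi^\epsilon=(1-i\epsilon_u\zeta')(1+i\epsilon_v\zeta)$. Then $\|1_w\Xi^\epsilon\|^2=4\pi_w$. Applying $S$, then $2E-I$, then $R$ gives

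$$U^{-1}\Xi^\epsilon=e^{2i\epsilon_v\theta_v}\,\Xi^\epsilon.\tag{C4}$$

**Lemma C2.** *Let $\theta_v=\epsilon_v(\theta+c_v)$ for $v\ne w$, with $c_v$ and $\theta_w$ fixed. Put $W=e^{-2i\theta}U^{-1}$. Let $\Xi$ have coordinates independent of $\theta$, and suppose that*

$$W\Xi-\Xi=\mu(\theta)\,1_w\Xi$$

*for a scalar $\mu(\theta)$ with $|\mu(\theta)|\le2$. Then*

$$\int_0^\pi\|1_wU^t\Xi\|^2\,d\theta\lesssim(t+1)\|1_w\Xi\|^2.$$

*Proof.* Put $z=e^{-2i\theta}$ and $y=1_w\Xi$. By (C3), $W=zR(2E-I)S$ is a polynomial in $z$, and $1_wW$ has no constant term. Thus $\langle y,W^sy\rangle$ has mean zero over $\theta\in[0,\pi]$ for every $s\ge1$.

Since $W$ is unitary, $\|\sum_{s<t}W^sy\|^2$ has mean $t\|y\|^2$. The claim follows from

$$\|1_wU^t\Xi\|\le\|y\|+\|W^t\Xi-\Xi\|\le\|y\|+2\Big\|\sum_{s<t}W^sy\Big\|.\qquad∎$$

### 3. Part (a)

Let $a=\sin^2\theta$ be the common background. Put

$$\Gamma=1-\frac{\alpha\beta}{\max\{q_u,q_v\}},\qquad\Gamma'=1-\frac{(1-\alpha)(1-\beta)}{\min\{p_u,p_v\}}.$$

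Let $\Xi^\pm$ be $\Xi^\epsilon$ with all signs equal to $\pm1$. On arcs that do not touch $w$,

$$\tfrac12(\Xi^++\Xi^-)=1+\zeta\zeta'=\frac{\alpha\beta}a+\frac{(1-\alpha)(1-\beta)}{1-a}.$$

On the arcs that touch $w$, each of the four vectors has norm $O(\sqrt{\pi_w})$. Hence

$$1=\tfrac12(\Gamma+\Gamma')+\tfrac14(\Xi^++\Xi^-)+O(\sqrt{\pi_w}).\tag{C5}$$

The vector $\Gamma$ is symmetric and equals $1$ on $\{\beta=0\}$. For $v\ne w$, every neighbor $u$ has $q_u\ge q_v$, so $E\Gamma(v,1)=0$. Therefore

$$U^{-1}\Gamma=\Gamma-2\langle\psi,\Gamma\rangle\psi,\qquad|\langle\psi,\Gamma\rangle|\lesssim\sqrt{\pi_w}.\tag{C6}$$

Telescoping and Lemma C1 give $\|1_wU^t\Gamma\|^2\lesssim\pi_w(t+1)/q$.

Exchanging wins and losses replaces $U$ by $-U$, and the same argument then applies to $\Gamma'$. In that case $m=p^*$, so $\|1_wU^t\Gamma'\|^2\lesssim\pi_w(t+1)$.

By (C4), Lemma C2 applies to $\Xi^+$. Hence the average of $\|1_wU^t\Xi^+\|^2$ over $\Lambda$ is $O(\pi_w(t+1)/\sqrt q)$. The vector $\Xi^-$ is the complex conjugate of $\Xi^+$ and $U$ is real, so the same bound holds for it.

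Substituting these bounds in (C5), we obtain

$$\overline{P_t(w)}\lesssim\overline{\|1_wU^t\Gamma\|^2}+\frac{\pi_w(t+1)}{\sqrt q}\lesssim\frac{\pi_w(t+1)}q.\tag{C7}$$

Each of the four vectors is also an approximate eigenvector of $U$, with residual $O(\sqrt{\pi_w})$. Telescoping gives $P_t(w)\lesssim\pi_w(t+1)^2$. This proves (9).

For the cost, choose $w$ with $\pi_w\le1/n$. Since $P_t\le\sqrt{P_t}$, Eq. (9) yields

$$\overline{P_t(w)}\lesssim\frac{t+1}{\sqrt n+nq}.$$

Take the expectation over any run length $\tau$. Some instance has $\mathbb EP_\tau(w)$ at most its average, so $\mathcal C\gtrsim\sqrt n+nq$.

### 4. Part (b)

Let $\sigma_v=\pm1$ indicate the side of $v$. The endpoints of an arc lie on different sides, so

$$1=\tfrac14\sum_\epsilon\Xi^\epsilon,$$

where $\epsilon$ runs over the four sign patterns that are constant on each side.

Fix one pattern. Replace the two background angles by coordinates $(\theta,\varphi)$, defined by $\epsilon_v\theta_v=\theta+\sigma_v\varphi$ for $v\ne w$. Put $\Xi=e^{i\sigma_v\varphi}\Xi^\epsilon$.

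Multiplication by $\sigma_v$ anticommutes with $U$. Hence $\|1_wU^t\Xi\|=\|1_wU^t\Xi^\epsilon\|$, and (C4) gives

$$U^{-1}\Xi=e^{2i(\epsilon_v\theta_v-\sigma_v\varphi)}\,\Xi.$$

The factor equals $e^{2i\theta}$ for $v\ne w$. So Lemma C2 applies for each fixed $\varphi$.

As the two angles range over $\Lambda^2$, each of $\theta$ and $\varphi$ stays in an interval of length $|\Lambda|$, and the Jacobian is constant. The average of $\|1_wU^t\Xi^\epsilon\|^2$ is therefore $O(\pi_w(t+1)/|\Lambda|)$. Summing over the four patterns proves (10). The bound on $\mathcal C$ follows as in part (a). ∎

## Appendix D: Proof of Theorem 3

We use the notation of Appendix A, in which $n\Omega\asymp\sqrt n+nq\sqrt d$.

**Upper bound.** By Theorem 1, there is $\omega_0\asymp\Omega$, with $\omega_0\le1$, such that $\omega\ge\omega_0$ for every instance in $\mathcal I(q)$. By Sec. A3, every eigenvalue of $U$ other than $1$ has argument of modulus at least $\omega_0$.

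Fix an even Schwartz probability density $k$ whose Fourier transform is supported in $(-1,1)$. Put $k_t=\omega_0k(\omega_0t)$ for $t\in\mathbb Z$. By Poisson summation, $\sum_tk_t=1$, and $\sum_tk_tU^t$ is the projection onto $\ker L$.

Put $c_t=\langle\chi,U^t1\rangle$ and $a_t=\langle\psi,U^t1\rangle$, so that $P_t(w)\ge a_t^2$. We use three facts:

- $\sum_tk_tc_t=0$, because $\chi\perp\ker L$.
- $c_{-t}=c_t$, because $SUS=U^{-1}$.
- $c_{t+1}-c_t=-2\langle\psi,\chi\rangle a_t$, by (A4).

With $h_s=\sum_{|t|>s}k_t$, they give

$$c_0=\sum_tk_t(c_0-c_{|t|})=2\langle\psi,\chi\rangle\sum_{s\ge0}h_sa_s.$$

By (A3), it follows that $\sum_sh_sa_s\asymp1/(\sqrt n\,\Omega^2)$. The rapid decay of $k$ gives $\sum_sh_s\lesssim\Omega^{-1}$ and $\sum_s(s+1)h_s\lesssim\Omega^{-2}$.

Choose $\Pr(\tau=s)$ proportional to $h_s$. This law does not depend on the instance. By Cauchy–Schwarz,

$$\frac{\mathbb E(\tau+1)}{\mathbb EP_\tau(w)}\le\frac{\big(\sum_sh_s\big)\sum_s(s+1)h_s}{\big(\sum_sh_sa_s\big)^2}\lesssim n\Omega.$$

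**Lower bound.** Take the instances of Theorem 2(a). The vector $\Gamma$ lies in $\ker L_0$, so $\Gamma-\langle\chi,\Gamma\rangle\chi$ is fixed by $U$. By (A3) and (C6),

$$|\langle\chi,\Gamma\rangle|=\frac{|\langle\psi,\Gamma\rangle|}{\langle\psi,\chi\rangle}\lesssim\frac1{\sqrt n\,\Omega}.$$

Combining this with the telescoped form of (C6) gives

$$\|U^t\Gamma-\Gamma\|^2\lesssim\frac1n\min\{t^2,\Omega^{-2}\}\le\frac t{n\Omega}.$$

Since $\Omega\lesssim\sqrt q$, the first inequality in (C7) yields $\overline{P_t(w)}\lesssim(t+1)/(n\Omega)$. Hence $\mathcal C\gtrsim n\Omega$.

Finally, $4$-regular $\gamma$-expanders exist for all large $n$, with an absolute $\gamma>0$ [18]. They satisfy $\varepsilon\le\varepsilon_0$ in the stated range of $q$. Together with Theorem 2(a), this proves the statement about the minimum. ∎
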